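# DIAGONAL COVARIANCE APPROXIMATION OF LOCALLY STATIONARY FIELDS

Claude

*Autonomous unpublished manuscript*

We determine how well one orthonormal basis can diagonalize the covariances of a whole class of locally stationary fields on $\mathbb R^d$. The local spectra are smooth, constant outside a bounded set, and invariant under a finite group of integer matrices containing $-I$. The parameter $\varepsilon$ is the ratio of the decorrelation length to the scale of variation. If some element of the group reverses orientation, the optimal operator norm error over complex bases is of order $\varepsilon^{k/(2k+1)}$, where $k$ is the least positive degree of an invariant exterior form, and of order $\varepsilon^{1/2}$ if there is no such form. If the group preserves orientation, the error does not tend to zero, and a best basis among $Q\le\exp(c\varepsilon^{-d})$ bases does no better, up to a constant, than a table of $Q$ Karhunen–Loève bases. For a single real basis, the order is found for all these groups when $d\le3$, and for the group $\{\pm I\}$ in every dimension.

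*Key words and phrases.* Locally stationary fields, approximate Karhunen–Loève basis, best basis, almost commuting operators, metric entropy.

**Contents**

1. Introduction
2. Locally stationary fields
3. Dictionaries of bases

Appendix A. Proof of Theorem 2.1
Appendix B. Proof of Theorem 3.1

## 1. Introduction

The spectrum of a stationary field can be estimated from little data because the eigenvectors of its covariance are known beforehand. Mallat, Papanicolaou and Zhang [20] showed that much of this advantage survives for locally stationary processes on the line. Local cosines are approximate eigenvectors whatever the local spectrum may be, and only their window lengths have to be learned. Their algorithm selects a basis from a dictionary and returns a covariance estimate that is diagonal in that basis.

This raises a question that precedes the choice of any algorithm. If the dictionary may consist of *any* $Q$ orthonormal bases, how small can the bias of a diagonal estimate be made? For random fields the answer is not clear even when $Q=1$. A product of $d$ local cosines has $2^d$ frequency peaks, and a general spectrum takes different values at these peaks. One might expect that a better basis would restore the error $\varepsilon^{1/2}$ allowed by the uncertainty principle.

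We show that this is often impossible, and find the correct order for smooth spectra that are constant outside a bounded set. For fully symmetric space–time fields with at least two space dimensions, the best single basis has error of order $\varepsilon^{2/5}$. Other symmetries give $\varepsilon^{4/9},\varepsilon^{6/13},\dots$. For general fields in the plane, the error of a single basis stays bounded away from zero however slowly the field varies. A small bias then requires a dictionary whose logarithmic size is comparable to the metric entropy of the class of spectra.

Section 2 defines the model and gives the result for one basis. Section 3 treats dictionaries and the consequences for estimation. The bases are constructed in Appendix A, and the lower bounds are proved in Appendix B.

## 2. Locally stationary fields

We use the separation of scales of [20, Section 2.2], with $d$ variables in place of one.

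**2.1. *Local spectra and their symmetries.*** For a function $a$ of $z=(x,\xi)\in\mathbb R^{2d}$, let $\mathrm{Op}_\varepsilon(a)$ be the operator on $\mathbf L^2(\mathbb R^d)$ with kernel

$$\frac1{(2\pi\varepsilon)^d}\int a\Big(\frac{t+s}2,\xi\Big)e^{i\xi\cdot(t-s)/\varepsilon}\,d\xi .$$

This kernel varies over distances of order $1$ in $(t+s)/2$ and decays over distances of order $\varepsilon$ in $t-s$. It is real and symmetric if $a$ is real and even in $\xi$.

Models often impose further symmetries on the spectrum. We describe them by a finite group $G\subset GL_d(\mathbb Z)$ containing $-I$, which acts by $g(x,\xi)=(x,g\xi)$. In suitable coordinates, the point group of any sampling lattice is of this form. Fix an integer $r\ge2d+2$. Let $\mathscr S$ be the set of real $C^\infty$ functions $a$, supported in $[-1,1]^{2d}$, such that

$$a\circ g=a\quad(g\in G),\qquad \|\partial^ja\|_\infty\le1\quad(|j|\le r).$$

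The letters $c,C$ denote positive constants depending only on $d,r,G$.

Writing $a(z)=\int\hat a(\eta)e^{i\eta\cdot z}d\eta$, we have for $a\in\mathscr S$

$$\mathrm{Op}_\varepsilon(a)=\int\hat a(\eta)\,e^{i\eta\cdot(t,-i\varepsilon\nabla_t)}\,d\eta,\qquad\int(1+|\eta|)\,|\hat a(\eta)|\,d\eta\le C.\tag{1}$$

Hence, for a large enough constant $\sigma^2$, each

$$T_a=\sigma^2I+\mathrm{Op}_\varepsilon(a),\qquad a\in\mathscr S,$$

is the covariance of a real generalized Gaussian field with local spectrum $\sigma^2+a$. The white noise term ensures positivity and is diagonal in every basis.

**2.2. *A common approximate Karhunen–Loève basis.*** Let $\mathscr B$ be an orthonormal basis of $\mathbf L^2(\mathbb R^d)$, and let $D^{\mathscr B}$ be the diagonal part of an operator $T$ in this basis. The *bias* is

$$b(T,\mathscr B)=\|T-D^{\mathscr B}\|,$$

where $\|\cdot\|$ is the operator norm. Taking diagonal parts does not increase the norm, so

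$$b(T,\mathscr B)\le2\|T-D\|\quad\text{for every }D\text{ diagonal in }\mathscr B.\tag{2}$$

The smallest bias that a dictionary $\mathscr D$ of $Q$ bases can guarantee is

$$\Delta(\varepsilon,Q)=\inf_{|\mathscr D|\le Q}\ \sup_{a\in\mathscr S}\ \min_{\mathscr B\in\mathscr D}b(T_a,\mathscr B).$$

The bases may depend on $\varepsilon$, and no structure or localization is required of them. There are two versions of $\Delta$, according as the basis functions are complex or real valued.

Let $k$ be the least positive integer such that $G$ fixes a nonzero element of $\bigwedge^k\mathbb R^d$. If there is none, set $k=\infty$ and $k/(2k+1)=1/2$. A finite $k$ is even because $-I\in G$.

DEFINITION 1. The exponent $\alpha$ is defined in the following three cases.

(a) Every element of $G$ has determinant $1$, and the bases are complex or real. Then $\alpha=0$.

(b) The bases are complex and some element of $G$ has determinant $-1$; or the bases are real and $G$ contains an involution whose eigenvalue $-1$ has multiplicity congruent to $1$ modulo $4$. Then $\alpha=k/(2k+1)$.

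(c) The bases are real, $d\equiv3\pmod4$ and $|G|/2$ is odd. Then $\alpha=0$.

THEOREM 2.1. *In each case of Definition 1, for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^\alpha\le\Delta(\varepsilon,1)\le C\varepsilon^\alpha .$$

The upper bound is proved in Appendix A. The lower bound is the case $Q=1$ of Theorem 3.1 below.

For complex bases the theorem covers every $G$. For real bases it covers $G=\{\pm I\}$, every group containing a reflection, and every $G$ when $d\le3$. Indeed, for $d\le2$ an element of determinant $-1$ is a reflection. For $d=3$ and $|G|/2$ even, $G$ contains a rotation of order two, whose negative is a reflection. For $d\ge4$ some groups fall outside Definition 1, and we do not determine their real exponent. Table 1 gives examples.

TABLE 1. *The exponent $\alpha$*

| Symmetry of the spectrum | Dimension | Complex basis | Real basis |
|---|---|---|---|
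| Even in each $\xi_j$ | any $d$ | $1/2$ | $1/2$ |
| Even in $\xi$ | $d$ even | $0$ | $0$ |
| Even in $\xi$ | $d=3,7,11,\dots$ | $2/5$ | $0$ |
| Even in $\xi$ | $d=5,9,13,\dots$ | $2/5$ | $2/5$ |
| Even in the space frequency and in the time frequency (full symmetry [15]) | $d\ge3$, including time | $2/5$ | $2/5$ |
| All sign changes reversing an even number of $\xi_1,\dots,\xi_k$ | $d=k+1$, $k\ge2$ even | $k/(2k+1)$ | $k/(2k+1)$ |

**2.3. *Origin of the exponent.*** The following count is informal, but it guides the proof. Cut phase space into cubes of side $\delta$. Each carries $m^d$ degrees of freedom, where $m=\delta^2/2\pi\varepsilon$. Most of them can be represented by orthonormal vectors attached to the cube, with an error of order $\delta$. About $m^{d-j}$ of them are twisted in $j$ position–frequency planes, as in the Balian–Low theorem, and cannot.

For $j<k$ the twists cancel between the cubes of an orbit of $G$. This is how a cosine works in dimension one. The twists with $k\le j<d$ do not cancel, but they can be pushed out of the support of the spectrum along an untwisted direction. This uses $m^{d-k}/\delta$ untwisted vectors per cube. These are available when $m^k\delta\gtrsim1$, that is, when $\delta\gtrsim\varepsilon^{k/(2k+1)}$. The twist with $j=d$ has no free direction. It disappears in case (b) and persists in cases (a) and (c).

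Approximate eigenvectors in dimension one are well understood [20, 21], and Donoho, Mallat, von Sachs and Samuelides [12] developed the corresponding estimation theory. In higher dimensions, Bownik, Jakobsen, Lemvig and Okoudjou [7] obtained bases with two frequency peaks from Gabor frames of redundancy two. De Dios Pont, Liehr and Taylor [10] showed with Chern classes that, for $d\ge2$, frames on the lattices used there cannot have a Schwartz window; see also Caragea and Pfander [8]. These results concern systems generated by a lattice, and give no bound on the bias of an arbitrary basis.

The problem is also one of approximating almost commuting operators by commuting ones. For two Hermitian matrices the distance is at most of the order of the square root of the commutator norm [18]. For longer tuples there are index obstructions, due to Voiculescu [25] and Choi [9]; see also Hastings and Loring [16]. Boersema, Loring and Ruiz [6] found real obstructions on spheres of dimension $0,4,6,7$ modulo $8$. Cases (a) and (c) rest on invariants of these kinds. In case (b) the lower bound comes from the antisymmetric trace form of Helton and Howe [17], which limits the rate although the error tends to zero.

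## 3. Dictionaries of bases

A best basis search is attractive when choosing the basis is much simpler than estimating the spectrum. We compare it with a method that has no such economy.

**3.1. *Tables of Karhunen–Loève bases.*** One can list $Q$ representative spectra and store an eigenbasis for each of them.

PROPOSITION 3.1. *If $\log2Q\le\varepsilon^{-d}$, such a table of real bases gives*

$$\Delta(\varepsilon,Q)\le C(\log2Q)^{-r/(2d)} .$$

PROOF. By (1) we may assume that $Q$ is large. For $0<\rho\le1$, the entropy bound of Kolmogorov and Tikhomirov [19] gives a subset of $\mathscr S$ with at most $\exp(C\rho^{-2d})$ elements, such that each $a\in\mathscr S$ is within uniform distance $\rho^r$ of one of them, say $a'$. Take $\rho=C'(\log2Q)^{-1/(2d)}\ge\sqrt\varepsilon$, with $C'\ge1$ so large that there are at most $Q$ elements. Interpolation with the derivatives of order $r$ gives $\|\partial^j(a-a')\|_\infty\le C\rho^{r-|j|}$ for $|j|\le r$.

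After rescaling, the Calderón–Vaillancourt theorem [14, Theorem 2.73] states that

$$\|\mathrm{Op}_h(f)\|\le C\sum_{|j|\le2d+1}h^{|j|/2}\|\partial^jf\|_\infty .\tag{3}$$

Thus $\|T_a-T_{a'}\|\le C\rho^r$. The compact real symmetric operator $\mathrm{Op}_\varepsilon(a')$ has a real eigenbasis, and (2) applies. □

**3.2. *Limits of the best basis search.*** The next theorem bounds what any dictionary can achieve.

THEOREM 3.1. *In each case of Definition 1, there is $c_0>0$ such that, whenever $\log2Q\le c_0\varepsilon^{-d}$,*

$$c\,\varepsilon^\alpha(\log2Q)^{-r/(2d)}\le\Delta(\varepsilon,Q)\le C\min\big\{\varepsilon^\alpha,\ (\log2Q)^{-r/(2d)}\big\}.\tag{4}$$

*In particular, in cases* (a) *and* (c), *$\Delta(\varepsilon,Q)$ is of exact order $(\log2Q)^{-r/(2d)}$ in this range.*

The proof is in Appendix B. In cases (a) and (c), the table of Proposition 3.1 is therefore optimal up to a constant. A small bias $\eta\ge C\varepsilon^{r/2}$ requires $\log Q$ of order $\eta^{-2d/r}$, which is enough to describe the entire spectrum with accuracy $\eta$. This applies to general fields in the plane, and to real bases for general fields in three dimensions.

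In case (b), which includes processes on the line, a dictionary with polynomially many bases in $1/\varepsilon$ improves on a single basis by at most a logarithmic factor. The two sides of (4) do not match in this case when $Q$ grows. Also, tree dictionaries such as that of [20] can contain exponentially many bases, and (4) is correspondingly weaker for them.

These bounds are deterministic. By (2), for each dictionary of $Q$ bases there is a field in the class for which *every* estimate that is diagonal in one of these bases has error at least $\Delta(\varepsilon,Q)/3$. This holds for any number of realizations, any selection criterion and any smoothing of the diagonal coefficients. Estimates that retain off-diagonal coefficients are not subject to the bound.

## APPENDIX A

**Proof of Theorem 2.1.** The lower bound is proved in Appendix B. When $\alpha=0$ the upper bound follows from (1), so we assume case (b).

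Let $0<\delta\le1$. A *family* $E$ assigns to each $a\in\mathscr S$ an operator $E[a]$ on a Hilbert space. It is *diagonal* if one orthonormal basis diagonalizes all the $E[a]$. We write $E\approx F$ if there is a unitary $U$ such that

$$\|UE[a]U^*-F[a]\|\le C\delta\qquad(a\in\mathscr S).$$

A direct sum of such relations with a common constant holds with that constant. The sum of $n$ copies of $E$ is written $nE$. For real bases, all spaces carry a conjugation, unitaries must respect it, and basis vectors must be fixed by it.

Our families come from smooth Hermitian vector bundles on the torus $\mathbb T=\mathbb R^{2d}/\mathbb Z^{2d}$, with coordinates $(\theta,u)$. Given a bundle $E$ with a unitary connection $\nabla$, define on its square integrable sections

$$Z=\frac1{2\pi i}(\nabla_\theta,\nabla_u),\qquad E[a]=\int\hat a(\eta)\,e^{i\delta\eta\cdot Z}\,d\eta .\tag{5}$$

The exponential is parallel transport along straight lines. For real bases we use Real bundles in the sense of Atiyah [1]. These carry an antilinear involution covering $(\theta,u)\mapsto(-\theta,u)$, and we take the metric and connection to be invariant. We need three observations.

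First, the trivial line bundle $\mathbf1$ gives a diagonal family, since $e^{2\pi i(p\cdot\theta+n\cdot u)}$ is an eigenvector with eigenvalue $a(\delta p,\delta n)$. Conjugation replaces $n$ by $-n$ and leaves this eigenvalue unchanged, so the eigenbasis can be chosen real.

Second, isomorphic bundles satisfy $E\approx F$. A continuous isomorphism can be made smooth by approximation, and unitary by taking its polar part. Averaging after the approximation preserves compatibility with conjugation and with any finite group action. The two versions of $Z$ then differ by a bounded multiplication operator. The claim follows from (1) and $\|e^{iA}-e^{iB}\|\le\|A-B\|$ for self-adjoint $A,B$. We shall use only a finite list of such isomorphisms, depending on $d$ and $G$, so the constants are uniform.

Third, $g\in G$ acts on $\mathbb T$ by $(\theta,u)\mapsto(\theta,g^tu)$. Pulling back sections identifies $(g^*E)[a]$ with $E[a\circ g]=E[a]$. Hence $g^*E\approx E$.

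Let $\mathcal L$ be the line bundle on $\mathbb R^2/\mathbb Z^2$ whose sections and connection are given by

$$f(\theta+1,u)=f(\theta,u),\quad f(\theta,u+1)=e^{-2\pi i\theta}f(\theta,u),\quad\nabla_\theta=\partial_\theta+2\pi iu,\quad\nabla_u=\partial_u .$$

Its conjugation is $f\mapsto\overline{f(-\theta,u)}$. Let $\mathcal L_j$ be its pullback to $\mathbb T$ through $(\theta_j,u_j)$. The first lemma combines the Zak transform with a gradual rotation in the manner of Berg [5].

LEMMA A.1. *If $m$ is a positive integer and $\delta^2=2\pi m\varepsilon$, then*

$$\mathrm{Op}_\varepsilon\approx\bigotimes_{j=1}^d\big(\mathcal L_j\oplus(m-1)\mathbf1\big),$$

*with a constant independent of $m$.*

PROOF. Suppose first that $d=1$. A dilation takes $(t,-i\varepsilon\partial_t)$ to $\delta Z'$, where $Z'=(t/m,\ \partial_t/2\pi i)$. For $p\in\mathbb Z$ and $0\le u\le1$, put

$$F_p(u)=(-1)^{(m-1)p}\big(f(mp+j+u)\big)_{0\le j<m}\in\mathbb C^m .$$

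Define $S$ by $(Sv)_j=v_{j-1}$ for $j\ge1$ and $(Sv)_0=(-1)^{m-1}v_{m-1}$. Since $S\in SO(m)$, we have $S=e^A$ with $A$ real antisymmetric and $\|A\|\le\pi$. The map

$$Uf(\theta,u)=\sum_pe^{2\pi ip\theta}e^{uA}F_p(u)$$

is unitary and respects conjugation. For a Schwartz function $f$,

$$(SF_p(1))_j=F_p(0)_j\quad(j\ge1),\qquad(SF_p(1))_0=F_{p+1}(0)_0 .$$

Thus $Uf$ is a continuous, piecewise smooth section of $\mathcal L\oplus(m-1)\mathbf1$.

The frequency components of $UZ'U^*$ and $Z$ differ by $A/2\pi i$. Both position components are within $1$ of multiplication by $p$. Schwartz functions form a core for every $\eta\cdot Z'$, so

$$\|Ue^{i\eta\cdot Z'}U^*-e^{i\eta\cdot Z}\|\le3|\eta| .$$

For general $d$, take tensor products of these unitaries and integrate using (1). □

Say that $E$ has *cost* at most $n$ if $E\oplus n\mathbf1\approx F$ for some diagonal family $F$. Costs add under direct sums.

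We use the following facts from K-theory [1, 2, 23]. Here $\Gamma$ is a finite group, and supports are compact.

(K1) Every complex or Real bundle on a compact space is a summand of a trivial one. Two bundles with the same class become isomorphic after adding a third. The latter statement also holds equivariantly.

(K2) The Chern character is injective on the complex K-theory of a torus.

(K3) $K_\Gamma^n(Y\times V)\cong K^n_\Gamma(Y)$ for a complex representation $V$, and $KO^n_\Gamma(Y\times V)\cong KO_\Gamma^n(Y)$ for a representation that lifts to $\mathrm{Spin}(8)$. The theories have periods $2$ and $8$, and a trivial factor $\mathbb R$ lowers the degree by one. If conjugation fixes $Y$ and reverses a factor $i\mathbb R^n$ on which $\Gamma$ acts trivially, then $KR_\Gamma(Y\times i\mathbb R^n)\cong KO_\Gamma^n(Y)$.

For each nonempty $J\subset\{1,\dots,d\}$, choose a bundle $N_J$, pulled back from the variables $(\theta_j,u_j)_{j\in J}$, such that

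$$[N_J]-\operatorname{rank}N_J=\beta_J:=\prod_{j\in J}([\mathcal L_j]-1).$$

For real bases this is an identity in $KR(\mathbb T)$. The next three lemmas bound the costs of these bundles.

LEMMA A.2. *Let $q=2|G|$. If $1\le|J|<k$, then $qN_J$ has cost at most $C$.*

PROOF. The Chern character of $\beta_J$ is $\pm d\theta_J\wedge du_J$. Its sum over $G$ vanishes, because $G$ fixes no nonzero form of degree $|J|$. By (K1) and (K2), $F=\bigoplus_gg^*N_J$ is stably trivial as a complex bundle.

If $F$ is Real, the map $(v,w)\mapsto(v+iw,v-iw)$ identifies $2F$ with the sum of $F$ and its conjugate pullback, with the involution that exchanges the summands. This Real bundle depends only on the underlying complex bundle $F$. Hence $2F$ is also stably trivial as a Real bundle. Finally, $qN_J\approx2F$. □

LEMMA A.3. *If $1\le|J|<d$, then $N_J$ has cost at most $C/\delta$.*

PROOF. We use a finite version of the Eilenberg swindle. Put $E=N_J$. Choose $E'$ and an isomorphism $E\oplus E'\cong n_0\mathbf1$, all pulled back from the variables in $J$. Take $j\notin J$ and expand sections in Fourier series in $\theta_j$. The families split into summands $E_p,E_p',\mathbf1_p$, $p\in\mathbb Z$, on which the $j$th component of $Z$ equals $p$.

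By (1) and (5), uniformly in $p$,

$$E_p\approx E_{p+1},\qquad E_p\oplus E'_p\approx n_0\mathbf1_p .$$

Let $L=\lceil1/\delta\rceil$. If $|p|>L$, then $a$ vanishes on the hyperplane $x_j=\delta p$, and integrating first over $\eta_j$ in (5) gives $E_p[a]=0$. With all sums over $|p|\le L$,

$$\begin{aligned}
\bigoplus_p\big(E_p\oplus(p+L)n_0\mathbf1_p\big)
&\approx\bigoplus_p\big((p+L+1)E_p\oplus(p+L)E'_p\big)\\
&\approx\bigoplus_p\big((p+L+1)E_{p+1}\oplus(p+L)E'_p\big)\\
&=(2L+1)E_{L+1}\oplus\bigoplus_p(p+L)(E_p\oplus E'_p)\\
&\approx(2L+1)E_{L+1}\oplus\bigoplus_p(p+L)n_0\mathbf1_p .
\end{aligned}$$

The last family is diagonal. The summands added on the left can be taken from $2Ln_0\mathbf1$, and the unused summands are diagonal. □

LEMMA A.4. *In case* (b), *$N=N_{\{1,\dots,d\}}$ has cost at most $C$.*

PROOF. Let $g$ be the element supplied by case (b), and let $\Gamma$ be the cyclic group it generates. The formula

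$$s(\theta,u)=(\tfrac12-u)+(\tfrac12+u)e^{-2\pi i\theta},\qquad|u|\le\tfrac12,$$

defines a continuous Real section of $\mathcal L$ whose only zero is $(\frac12,0)$. Thus $[\mathcal L]-1$ extends a compactly supported class on an arbitrarily small disc about this point. Consequently $\beta_{\{1,\dots,d\}}$ extends a class on a small open ball $V$ about $\theta=(\frac12,\dots,\frac12)$, $u=0$. This center is fixed by $\Gamma$ and by conjugation, and we take $V$ invariant.

We claim that $K_\Gamma(V)=0$ in the complex case, and $KR_\Gamma(V)=0$ in the real case. Let $\mathbb R_-$ be the line on which $g$ acts by $-1$, and let $\Gamma_0$ be the kernel of this action.

In the complex case, $g$ has determinant $-1$ on a space of even dimension. Its eigenvalues $1$ and $-1$ therefore have odd multiplicities, and $V\cong\mathbb R_-\times\mathbb R\times V'$ with $V'$ a complex representation. By (K3), $K_\Gamma(V)\cong K^1_\Gamma(\mathbb R_-)$. The exact sequence of an interval and its endpoints reads

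$$R(\Gamma)\to R(\Gamma_0)\to K^1_\Gamma(\mathbb R_-)\to0,$$

where $R$ denotes the representation ring. Every character of $\Gamma_0$ extends to $\Gamma$, which proves the claim.

In the real case $\Gamma$ has order two, and $V\cong\mathbb R_-^j\times\mathbb R^{d-j}\times i\mathbb R^d$ with $j\equiv1\pmod4$. Hence $KR_\Gamma(V)\cong KO^j_\Gamma(\mathbb R_-^j)$. The representation $\mathbb R_-^4\times\mathbb R^4$ lifts to $\mathrm{Spin}(8)$ by $g\mapsto e_1e_2e_3e_4$. By (K3) we may therefore lower $j$ by four at a time, until $j=1$. The exact sequence is now

$$RO(\Gamma)\to\mathbb Z\to KO^1_\Gamma(\mathbb R_-)\to KO^1_\Gamma(\mathrm{pt})=KO^1(\mathrm{pt})^2=0.$$

Its first map is onto, and the claim follows again.

For a bundle $E$, let $\operatorname{Ind}E=\bigoplus_{\gamma\in\Gamma}\gamma^*E$, with $\Gamma$ permuting the summands. Induction commutes with extension from $V$, so it annihilates $\beta_{\{1,\dots,d\}}$. By (K1), with $n=\operatorname{rank}N$,

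$$\operatorname{Ind}N\oplus F\cong\operatorname{Ind}(n\mathbf1)\oplus F$$

for some $\Gamma$-bundle $F$. Now $F$ is a summand of $\operatorname{Ind}F$, hence of some $\operatorname{Ind}(n'\mathbf1)$. This gives an equivariant isomorphism

$$\operatorname{Ind}(N\oplus n'\mathbf1)\cong\operatorname{Ind}((n+n')\mathbf1).$$

The operators (5) on these bundles commute with $\Gamma$. The restriction of $(\operatorname{Ind}E)[a]$ to invariant sections is unitarily equivalent to $E[a]$, by a map independent of $a$. Restricting the isomorphism to invariant sections yields $N\oplus n'\mathbf1\approx(n+n')\mathbf1$. □

We can now finish the construction. Take $m=q(n+1)$ in Lemma A.1 and expand the product:

$$\mathrm{Op}_\varepsilon\approx\bigoplus_{I\subset\{1,\dots,d\}}n^{d-|I|}W_I,\qquad W_I=q^{d-|I|}\bigotimes_{j\in I}\big(\mathcal L_j\oplus(q-1)\mathbf1\big).\tag{6}$$

The bundles $W_I$ do not depend on $n$. Since $[W_I]=\sum_{J\subset I}q^{d-|J|}\beta_J$, with $\beta_\emptyset=1$, each is stably isomorphic to $\bigoplus_{\emptyset\ne J\subset I}q^{d-|J|}N_J$. By Lemmas A.2 and A.4, $W_I$ has cost at most $C$ if $|I|<k$. By Lemmas A.3 and A.4, every $W_I$ has cost at most $C/\delta$.

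The terms of (6) with $I\ne\emptyset$ thus have total cost at most

$$C\big(n^{d-1}+n^{d-k}/\delta\big),\tag{7}$$

where the second term is absent if $k=\infty$. The term $I=\emptyset$ supplies $(nq)^d$ copies of $\mathbf1$. Choose $n=\lceil C_1\varepsilon^{-1/(2k+1)}\rceil$, or $n=\lceil C_1\rceil$ if $k=\infty$. For finite $k$, the inequality $\delta\ge\sqrt{n\varepsilon}$ gives $n^k\delta\ge C_1^{k+1/2}$. Hence the supply exceeds (7) when $C_1$ is large.

It follows that $\mathrm{Op}_\varepsilon\approx F$ for a diagonal family $F$. Transport the eigenbasis of $F$ to $\mathbf L^2(\mathbb R^d)$. By (2), its bias is at most $C\delta\le C\varepsilon^{k/(2k+1)}$. □

## APPENDIX B

**Proof of Theorem 3.1.** The upper bound follows from Appendix A and Proposition 3.1. For the lower bound we place independent patterns in many small cells. One basis of the dictionary must serve many of the resulting spectra, and among these we find a few whose operators are far from any commuting family.

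*Symbolic calculus.* We use the standard Weyl calculus [11, Chapters 7 and 9]. Put $\{a,b\}=\nabla_xa\cdot\nabla_\xi b-\nabla_\xi a\cdot\nabla_xb$. For symbols with bounded derivatives and $h\le1$,

$$\begin{aligned}\mathrm{Op}_h(a)\mathrm{Op}_h(b)&=\mathrm{Op}_h(ab)+O(h),\\ [\mathrm{Op}_h(a),\mathrm{Op}_h(b)]&=ih\,\mathrm{Op}_h(\{a,b\})+O(h^2)\end{aligned}\tag{8}$$

in operator norm. The constants depend on the suprema of finitely many derivatives. Suppose in addition that $a$ is a sum of $O(M)$ such symbols with supports of bounded diameter. Then the trace norm $\|\mathrm{Op}_h(a)\|_1$ is $O(Mh^{-d})$, the remainders in (8) have trace norms $O(Mh^{1-d})$ and $O(Mh^{2-d})$, and $\operatorname{Tr}\mathrm{Op}_h(a)=(2\pi h)^{-d}\int a$.

With sums over permutations of $\{0,\dots,2n\}$, define the alternating forms

$$\Phi(A)=\sum_\pi\operatorname{sgn}\pi\ \operatorname{Tr}\Big(A_{\pi_0}\prod_{j=1}^n[A_{\pi_{2j-1}},A_{\pi_{2j}}]\Big),\qquad\phi(a)=\sum_\pi\operatorname{sgn}\pi\int a_{\pi_0}\prod_{j=1}^n\{a_{\pi_{2j-1}},a_{\pi_{2j}}\}.$$

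If $A_\nu=\mathrm{Op}_h(a_\nu)$ and each $a_\nu$ is a constant plus a sum as above, then

$$\Phi(A)=(ih)^n(2\pi h)^{-d}\big(\phi(a)+O(Mh)\big).\tag{9}$$

For trace class operators, $\Phi=2^n\sum_\pi\operatorname{sgn}\pi\operatorname{Tr}(A_{\pi_0}\cdots A_{\pi_{2n}})$. A cycle of odd length is an even permutation, so for any $\nu$,

$$\Phi=(2n+1)\times(\text{the sum of its terms with }\pi_0=\nu).\tag{10}$$

Letting $h\to0$ in (9) gives the same property for $\phi$ on compactly supported symbols.

*Test spectra.* Fix a closed cube $U$ of side $s_0\le1$ whose images under $G$ are pairwise disjoint, lie in $[-1,1]^{2d}$ and avoid the hyperplane $\xi_1=0$. Let $\ell$ be the least positive integer such that $M=\ell^{2d}\ge C_0\log2Q$, where $C_0$ is a large constant. Put $\kappa=\ell/s_0$ and $h=\kappa^2\varepsilon$. Then $h\ge\varepsilon$, and $h$ is as small as we wish if $c_0$ is small.

Divide $\kappa U$ into $M$ unit cubes $z_\mu+[0,1]^{2d}$. We shall choose an integer $q$ and real profiles $\psi_0,\dots,\psi_{q-1}\in C_c^\infty((0,1)^{2d})$. For each word $w\in(\mathbb Z/q)^M$, set

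$$a_w(z)=\sum_{g\in G}\sum_{\mu=1}^M\psi_{w_\mu}(gz-z_\mu).$$

The function $c\ell^{-r}a_w(\kappa z)$ belongs to $\mathscr S$, and a dilation takes $\mathrm{Op}_\varepsilon(a_w(\kappa\,\cdot))$ to $\mathrm{Op}_h(a_w)$. Suppose that a dictionary of $Q$ bases has worst-case bias $\Delta$. Then there are a basis $\mathscr B$, real if the dictionary is real, and a set $W$ of at least $q^M/Q$ words such that

$$b(\mathrm{Op}_h(a_w),\mathscr B)\le\tau:=C\ell^r\Delta\qquad(w\in W).$$

Since $\ell\le C(\log2Q)^{1/(2d)}$, it suffices to prove

$$\tau\ge c\,h^\alpha.\tag{11}$$

Given $w^0,\dots,w^{q-1}\in W$, we call $\pi^\mu=(w^0_\mu,\dots,w_\mu^{q-1})$ the *pattern* of cell $\mu$. We write $a_\nu=a_{w^\nu}$ and $A_\nu=\mathrm{Op}_h(a_\nu)$, and let $D_\nu$ be the diagonal part of $A_\nu$ in $\mathscr B$.

LEMMA B.1. *Let $C_0$ be large enough in terms of $q$.*

(i) *The words can be chosen so that at least $3M/4$ patterns are cyclic shifts of $(0,\dots,q-1)$.*

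(ii) *Let $q\ge3$, and let $n(\pi)$ be an integer function of patterns that is odd at $(0,\dots,q-1)$ and zero whenever a letter is repeated. The words can be chosen so that $\sum_\mu n(\pi^\mu)$ is odd.*

PROOF. (i) Let $f(w)$ be the Hamming distance from a uniform random word to $W$. The bounded differences inequality [22] gives

$$1/Q\le P\{f=0\}\le\exp\big(-2(Ef)^2/M\big).$$

Thus $Ef\le M/(4q)$ when $C_0\ge8q^2$. Let $w+\nu$ be obtained by adding $\nu$ to every letter. Some $w$ satisfies $\sum_\nu f(w+\nu)\le M/4$. Take for $w^\nu$ a nearest point of $W$ to $w+\nu$.

(ii) We use the spectral argument familiar from Lindsey's lemma. Arrange the signs $(-1)^{n(\pi)}$ in a matrix $B$, with row index $\pi_0$ and column index $(\pi_1,\dots,\pi_{q-1})$. Column $(1,\dots,1)$ is constant and column $(1,2,\dots,q-1)$ is not, so $B$ has rank at least two. Its operator norm is therefore less than its Hilbert–Schmidt norm: $\|B\|=\lambda q^{q/2}$ with $\lambda<1$. There are finitely many possible $B$ for each $q$.

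If the sum were always even, $B^{\otimes M}$ would contain a block of ones of size $|W|\times|W|^{q-1}$. Comparing norms gives $|W|\le\lambda^{2M/q}q^M$. For large $C_0$ this contradicts $|W|\ge q^M/Q$. □

*Case* (b) *with $k<\infty$.* Let $q=2k+1$. The operator $\sum_g\bigwedge^kg$ is nonzero, so there are indices $i_1<\dots<i_k$ and $j_1<\dots<j_k$ such that

$$\sum_{g\in G}\det(g_{j_bi_a})_{a,b}\ne0 .$$

Take $\psi_0\ge0$ nonzero, and let $\psi_1,\dots,\psi_{2k}$ equal $x_{i_1},\xi_{j_1},\dots,x_{i_k},\xi_{j_k}$ near its support. Since $\{x_i,(g\xi)_j\}=g_{ji}$, property (10) gives

$$\phi_0:=\sum_g\phi(\psi\circ g)=(2k+1)\,2^kk!\,\sum_g\det(g_{j_bi_a})\int\psi_0\ne0 .$$

Choose the words by Lemma B.1(i). The orbit of each cell contributes $0$ or $\pm\phi_0$ to $\phi(a)$, and contributes $\phi_0$ if its pattern is a cyclic shift. Hence $|\phi(a)|\ge|\phi_0|M/2$, and for small $h$, (9) gives

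$$|\Phi(A)|\ge cMh^{k-d}.\tag{12}$$

We next approximate the $A_\nu$ by diagonal operators in trace norm as well. Let $\chi$ be built like $a_w$, from a single real profile equal to $1$ on the supports of all the $\psi_\nu$. The spectral projection $\Pi$ of $\mathrm{Op}_h(\chi)$ for $[\frac12,\infty)$ has rank at most $CMh^{-d}$. Moreover,

$$\|(I-\Pi)A_\nu\|\le2\|(I-\mathrm{Op}_h(\chi))A_\nu\|\le Ch,$$

and in the same way $\|(I-\Pi)A_\nu\|_1\le CMh^{1-d}$. Put $\rho=\tau+Ch$, so that $\|D_\nu-\Pi A_\nu\|\le\rho$. Then at most $\operatorname{rank}\Pi$ entries of $D_\nu$ exceed $\rho$ in modulus. Let $D'_\nu$ retain only these entries, and put $E_\nu=A_\nu-D_\nu'$. The operator $\Pi A_\nu-D'_\nu$ has norm at most $2\rho$ and rank at most $2\operatorname{rank}\Pi$. Therefore

$$\|E_\nu\|\le2\rho,\qquad\|E_\nu\|_1\le CMh^{-d}\rho .$$

Let $A_\nu(t)=D'_\nu+tE_\nu$ for $0\le t\le1$. Since the $D_\nu'$ commute, $\Phi(A(0))=0$ and

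$$[A_\nu(t),A_{\nu'}(t)]=t[A_\nu,A_{\nu'}]-t(1-t)[E_\nu,E_{\nu'}].$$

These commutators have norm at most $C(h+\rho^2)$. Differentiate $\Phi(A(t))$ by multilinearity, and use (10) to put the differentiated argument $E_\nu$ outside the commutators. This yields

$$|\Phi(A)|\le CMh^{-d}\rho\,(h+\rho^2)^k.$$

With (12) we obtain $h^k\le C\rho(h+\rho^2)^k$. For small $h$ this excludes $\rho^2\le h$. Hence $\rho\ge ch^{k/(2k+1)}$, which proves (11).

*Case* (b) *with $k=\infty$.* Take $q=2$, profiles with $\{\psi_0,\psi_1\}\not\equiv0$, and words as in Lemma B.1(i). Let $S=\mathrm{Op}_h(\{a_0,a_1\})$. Since $\int\{a_0,a_1\}^2\ge cM$, we have $|\operatorname{Tr}S[A_0,A_1]|\ge cMh^{1-d}$. With $E_\nu=A_\nu-D_\nu$, the identity $[D_0,D_1]=0$ gives

$$\operatorname{Tr}S[A_0,A_1]=\operatorname{Tr}\big([S,A_0]E_1+[A_1,S]E_0-S[E_0,E_1]\big).$$

The right side is at most $CMh^{-d}(h\tau+\tau^2)$ in modulus. Thus $\tau\ge ch^{1/2}$.

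*Cases* (a) *and* (c). Let $q=2d+1$. Choose anticommuting Hermitian unitary matrices $\gamma_0,\dots,\gamma_{2d}$ of size $2^d$. Their product is $\zeta I$ with $|\zeta|=1$. In case (c) we choose them purely imaginary. This is possible by the Hurwitz–Radon theorem, which provides $8j+7$ anticommuting real antisymmetric orthogonal matrices of size $2^{4j+3}$.

Consider smooth maps $y:\mathbb R^{2d}\to\mathbb R^{2d+1}\setminus\{0\}$ that equal a fixed vector $v$ outside a compact set. Let $\deg y$ be the degree of $y/|y|$ as a map of $S^{2d}$, and put

$$H(y)=\sum_\nu\mathrm{Op}_h(y_\nu)\otimes\gamma_\nu,\qquad H_0=I\otimes(v\cdot\gamma).$$

Let $\mathscr G$ be the set of invertible self-adjoint $H$ such that $H-H_0$ is compact. For $H\in\mathscr G$, let $n_\pm(H)$ be the multiplicities of the eigenvalues $\pm1$ of the compact operator $V=\frac12(\operatorname{sgn}H-\operatorname{sgn}H_0)$. The next two lemmas are forms of known index theorems, from [3, 4] and [13] respectively. We prove the versions needed.

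LEMMA B.2. *The integer $n_+-n_-$ is locally constant on $\mathscr G$, and equals $\operatorname{Tr}V$ when $V$ is trace class. In case* (c), *$n_++n_-$ is locally constant modulo $4$ on the purely imaginary elements of $\mathscr G$.*

PROOF. The operator $V'=\frac12(\operatorname{sgn}H+\operatorname{sgn}H_0)$ satisfies $VV'=-V'V$ and $V^2+V'^2=I$. For $0<\lambda<1$ it therefore exchanges the eigenspaces of $V$ for $\lambda$ and $-\lambda$. This gives the trace formula. In the imaginary case, $iV/\lambda$ and $iV'/\sqrt{1-\lambda^2}$ are anticommuting complex structures on the real part of $\ker(V^2-\lambda^2)$. The dimension of this space is thus a multiple of $4$.

Both quantities can consequently be computed by counting the eigenvalues above $\lambda$ and below $-\lambda$, for any $0<\lambda<1$. If $\pm\lambda$ are not eigenvalues, these counts are stable under small perturbations. □

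LEMMA B.3. *For $h\le h_0$, we have $H(y)\in\mathscr G$, $\|H(y)^{-1}\|\le C$ and $n_+-n_-=\pm\deg y$. Here $h_0$ and $C$ depend only on $d$, on $\inf|y|$ and on bounds for finitely many derivatives of $y$.*

PROOF. By (8), $H(y)H(y/|y|^2)=I+O(h)$. Together with (3), this gives the uniform invertibility. Since $H(y)$ is norm continuous in $h>0$, the index is constant on $(0,h_0]$. We may therefore fix $y$ and let $h\to0$. A radial homotopy and multiplication by a positive scalar then reduce us to $|y|=1$.

Write $H=H(y)$ and $Y_\nu=\mathrm{Op}_h(y_\nu)$. Then $H^2=I+R$, where

$$R=\Big(\sum_\nu Y_\nu^2-I\Big)\otimes I+F,\qquad F=\sum_{\nu<\nu'}[Y_\nu,Y_{\nu'}]\otimes\gamma_\nu\gamma_{\nu'} .$$

We have $\|R\|=O(h)$ and $\|R\|_1=O(h^{1-d})$. Expand $\operatorname{sgn}H=H(I+R)^{-1/2}$ in powers of $R$. The powers above $d$ contribute $O(h)$ to the trace.

An odd product of the $\gamma_\nu$ has trace zero if some index is missing, because it anticommutes with the missing matrix. Hence $\operatorname{Tr}(H-H_0)=0$, and the only remaining term with nonzero trace is the one containing $HF^d$. Its trace is $\operatorname{Tr}HF^d=\zeta\Phi(Y)$.

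The Pfaffian of the Poisson brackets of $2d$ functions is their Jacobian, up to a fixed sign. Thus

$$\phi(y)=\pm2^dd!\int\det(y,\partial_1y,\dots,\partial_{2d}y)=\pm2^dd!\,|S^{2d}|\deg y .$$

By (9),

$$2|n_+-n_-|=\left|\binom{-1/2}{d}\right|\frac{2^dd!\,|S^{2d}|}{(2\pi)^d}\,|\deg y|=2|\deg y| ,$$

since $|\binom{-1/2}d|=(2d-1)!!/(2^dd!)$ and $|S^{2d}|=2(2\pi)^d/(2d-1)!!$. □

Choose $\psi=(\psi_0,\dots,\psi_{2d})$ so that it maps the unit cube, with its boundary collapsed, with degree one onto a round sphere through the origin. For a pattern $\pi$, let $\psi^\pi=(\psi_{\pi_0},\dots,\psi_{\pi_{2d}})$. The images of these finitely many maps are compact null sets. Choose $v$, with distinct coordinates, so that $-v$ lies inside the sphere and in none of the images.

Set $n(\pi)=\deg(v+\psi^\pi)$. Then $n(0,\dots,2d)=\pm1$. If $\pi_i=\pi_j$ with $i\ne j$, the image of $v+\psi^\pi$ lies in the hyperplane $y_i-y_j=v_i-v_j$. This hyperplane misses the origin, so $n(\pi)=0$. By Lemma B.1(ii), we can choose the words so that $s=\sum_\mu n(\pi^\mu)$ is odd. Put

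$$y=v+(a_0,\dots,a_{2d}).$$

Lemma B.3 applies to $y$ with constants independent of $M$.

Suppose that $\tau$ is smaller than a suitable constant. Then the segment from $H(y)$ to $H_0+\sum_\nu D_\nu\otimes\gamma_\nu$ lies in $\mathscr G$. In the basis $\mathscr B$, the latter operator is a direct sum of matrices $v^{(i)}\cdot\gamma$, with $v^{(i)}\ne0$ and $v^{(i)}\to v$. Move each $v^{(i)}$ to $v$ in $\mathbb R^{2d+1}\setminus\{0\}$, using straight segments for all but finitely many $i$. This connects $H(y)$ to $H_0$ in $\mathscr G$. In case (c) the basis is real, so the whole path is purely imaginary. By Lemma B.2, $H(y)$ satisfies

$$n_+-n_-=0,\qquad\text{and in case (c)}\qquad n_++n_-\equiv0\pmod4.\tag{13}$$

In case (a), degrees add over cells, so $\deg y=s\sum_g\det g=s|G|\ne0$. By Lemma B.3, this contradicts (13).

In case (c), let $y^+$ equal $y$ on $\xi_1>0$ and $v$ elsewhere. Exactly $|G|/2$ images of $U$ lie in this half-space, so $\deg y^+$ is odd. Let $\Pi_\pm$ be the Fourier projections onto $\pm\xi_1>0$, and let $H^+$ be the compression of $H(y^+)$ to the range of $\Pi_+$. The support of $y^+-v$ lies in $\xi_1\ge c$. Apply (8) with a smooth cutoff in $\xi_1$ that is $0$ for $\xi_1\le0$ and $1$ for $\xi_1\ge c$. Relative to the ranges of $\Pi_+$ and $\Pi_-$, this gives

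$$H(y^+)=H^+\oplus H_0+O(h),\qquad H(y)=H^+\oplus(-\overline{H^+})+O(h).$$

The second formula uses that $y$ is even in $\xi$, that conjugation exchanges $\Pi_+$ and $\Pi_-$, and that the $\gamma_\nu$ are imaginary.

By the first formula and Lemmas B.2 and B.3, $n_+(H^+)-n_-(H^+)$ is odd. By the second formula and Lemma B.2,

$$n_+(H(y))+n_-(H(y))\equiv2\big(n_+(H^+)+n_-(H^+)\big)\equiv2\pmod4 .$$

This also contradicts (13). Hence $\tau\ge c$ in both cases, which is (11). □
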